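# Deciding the Sign of Sensitivities in Multi-Parameter Prob-Solvable Loops Is Tower-Hard and Turing-Equivalent to Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosbrugger, Müllner and Kovács showed that the sensitivities of admissible probabilistic loops have computable closed forms. We study the problem of deciding whether such a sensitivity is non-negative for all iterations and all parameter values. We consider Prob-solvable loops, a triangular subclass of admissible loops, with the number of parameters as part of the input. We prove that the problem is Turing-equivalent to the first-order theory of the real exponential field. It is therefore decidable under Schanuel's conjecture, and an unconditional algorithm would solve Tarski's exponential function problem. We also prove, without any conjecture, that the problem is Tower-hard, and that $O(h)$ parameters suffice for $h$-EXPTIME-hardness. The lower bounds hold for loops without branching in which all variables are Boolean and parameters occur only in probabilities.

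## 1 Introduction

Probabilistic loops often contain symbolic parameters, such as failure or infection probabilities, whose values are unknown. Moosbrugger, Müllner and Kovács [13] measure the influence of a parameter $p$ on a variable $x$ by the *sensitivity* $\partial_p\mathbb E(x_n)$, where $n$ counts loop iterations. For *admissible* loops, and for some loops beyond them, they compute this sensitivity as a closed form in $n$ and the parameters.

Their motivating question is how a higher vaccination rate affects the probability of an infection. A qualitative answer to such a question is a statement about the *sign* of the sensitivity, valid at every iteration and for every value of the unknown parameters. We call the problem of verifying such a statement *monotonicity*. It is natural to ask whether the automation in [13] extends from computing closed forms to deciding monotonicity.

We study this question for *Prob-solvable* loops [4]. Their recurrences have only real eigenvalues, so the oscillations that make sign questions for linear recurrences difficult are absent. For fixed rational parameter values, it suffices to inspect the dominant terms for even and odd $n$. For fixed $n$, the question belongs to the decidable theory of real closed fields. Figure 1 shows that the two quantifiers together behave very differently.

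```
t, x = 0, 0;   y_0, ..., y_{k-1} = 1, ..., 1
while ⋆:
    t   = t + 1
    y_i = (1 - q_i) * y_i                      (i = 1, ..., k-1)
    x   = p * ( sum_{i=1..k} (t * q_i * y_{i-1} - 2)^2 - 1 )
end
```

*Fig. 1. A Prob-solvable loop with parameters in $[0,1]$. For $k=5$, the sensitivity of $x$ with respect to $p$ is non-negative for all parameter values during the first $10^{10^6}$ iterations. At every sufficiently late iteration it is negative for some parameter values (Example 1).*

**Our approach.** The loop counter plays two roles in our reductions. First, it serves as a precision. The power $(1-z/n)^n$ approximates $e^{-z}$, so monotonicity can express exact inequalities between exponential polynomials. Such inequalities certify every true existential sentence about real exponentiation.

Second, the loop counter is an integer. This allows one test of whether an explicitly defined, very large real number is close to an integer. We show that a single such test decides whether a Turing machine halts within a tower of exponentials many steps.

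**Our contributions.** The following results concern Prob-solvable loops with an unrestricted number of parameters, unless a bound is stated.

- We prove that monotonicity is Turing-equivalent to the theory of the real exponential field. The same holds for monotonicity at all sufficiently late iterations (Theorem 1).
- We prove unconditionally that monotonicity is Tower-hard, and $h$-EXPTIME-hard with $O(h)$ parameters (Theorem 2). No elementary algorithm exists, even if Schanuel's conjecture is true.
- We show that the first iteration with a negative sensitivity has a computable bound if and only if the real exponential field is decidable. It has no elementary bound (Corollary 1).

The upper bound in Theorem 1 is a standard use of o-minimality. The new content lies in the two lower bounds, which hold already for finite-state loops without branching.

## 2 Preliminaries

We write $\mathrm{tow}_0(y)=y$ and $\mathrm{tow}_{h+1}(y)=2^{\mathrm{tow}_h(y)}$. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\mathrm{dist}(y,\mathbb Z)$ is the distance from $y$ to the nearest integer.

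### 2.1 Prob-Solvable Loops and Their Sensitivities

We use the syntax of [13]. The assignment $x=e_1\,\{\pi_1\}\,\cdots\,\{\pi_{l-1}\}\,e_l$ selects $e_j$ with probability $\pi_j$, where $e_l$ receives the remaining probability $\pi_l$. All random choices are independent. A *constant* is a polynomial in the parameters with rational coefficients.

**Definition 1 (Prob-Solvable Loop, after [4]).** A *Prob-solvable loop* initializes variables $x_1,\dots,x_r$ to constants and updates them in this order in every iteration. The update of $x_i$ is one of the following:

- a probabilistic choice, with constant probabilities, among expressions $a\,x_i+P(x_1,\dots,x_{i-1})$, where $a$ and the coefficients of the polynomial $P$ are constants;
- a draw from a distribution whose moments are computable constants, such as a Bernoulli, normal or uniform distribution.

The loop is *Boolean* if its variables only take the values $0$ and $1$ and its parameters occur only in probabilities.

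These loops contain no branching and no non-linear self-dependencies, so they are admissible in the sense of [13]. For a monomial $M$ in the variables, $M_n$ denotes its value after $n$ iterations. The moment $\mathbb E(M_n)$ is a polynomial in the parameters, and $\partial_p\mathbb E(M_n)$ is its partial derivative with respect to $p$.

**Lemma 1 (Sensitivity System [4,13]).** *Given a Prob-solvable loop, a monomial $M$ and a parameter $p$, one can compute a matrix $B$ and a vector $v$ of constants such that $\partial_p\mathbb E(M_n)$ is a designated coordinate of $B^nv$. For all real parameter values, all eigenvalues of $B$ are real.*

*Proof.* Order monomials lexicographically with $x_r>\dots>x_1$. The recurrence for a moment is obtained by substituting the assignments from last to first and taking expectations. No substitution increases a monomial in this order. The order is well-founded and every recurrence is finite, so only finitely many monomials arise from $M$. Their moments satisfy $m_{n+1}=Am_n$ with $A$ triangular. Differentiation gives the system with
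$$B=\begin{pmatrix}A&0\\ \partial_pA&A\end{pmatrix},\qquad v=\begin{pmatrix}m_0\\ \partial_pm_0\end{pmatrix}.$$
The eigenvalues of $B$ are the diagonal entries of $A$. ∎

**Definition 2 (Monotonicity).** An *instance* consists of a Prob-solvable loop, a monomial $M$, a parameter $p$, and a set $\Omega$ of legal parameter values given by a Boolean combination of rational polynomial inequalities. An iteration $n$ is *bad* if $\partial_p\mathbb E(M_n)<0$ at some point of $\Omega$.

MONOTONICITY asks whether no iteration is bad. EVENTUAL MONOTONICITY asks whether only finitely many iterations are bad. An instance is *Boolean* if its loop is Boolean, $M$ is a variable and $\Omega$ is the closed unit cube.

By Tarski's theorem on real closed fields, it is decidable whether a given iteration is bad.

### 2.2 The Real Exponential Field

Let $T_{\exp}$ be the first-order theory of $(\mathbb R,+,\cdot,<,0,1,\exp)$. *Tarski's exponential function problem* asks whether $T_{\exp}$ is decidable. Macintyre and Wilkie [9] proved that it is, provided Schanuel's conjecture holds. We use three unconditional results.

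**Fact 1 (O-Minimality [20]).** Every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals.

**Fact 2 (Axiomatization [9]).** There is a computable subset of $T_{\exp}$ which, together with the existential sentences in $T_{\exp}$, axiomatizes $T_{\exp}$.

**Fact 3 (Non-Singular Zeros [20, Theorem 5.1]).** Suppose $g\in\mathbb Z[z_1,\dots,z_m,e^{z_1},\dots,e^{z_m}]$ has a real zero. Then there are $f_1,\dots,f_m$ in the same ring and $\xi\in\mathbb R^m$ such that $g(\xi)=f_1(\xi)=\dots=f_m(\xi)=0$ and the Jacobian matrix of $(f_1,\dots,f_m)$ is invertible at $\xi$.

Every existential sentence is effectively equivalent to the existence of a zero of such a $g$. To see this, name all subterms by new variables and replace $u>0$ by $\exists v\,(uv^2=1)$. Then express disjunctions by products and conjunctions by sums of squares.

### 2.3 Tower Complexity and Diophantine Equations

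The class Tower [18] consists of the problems solvable in time $\mathrm{tow}_{f(\ell)}(1)$ on inputs of length $\ell$, for some elementary function $f$. Hardness refers to elementary many-one reductions, and a Tower-hard problem has no elementary algorithm. The class $h$-EXPTIME consists of the problems solvable in time $\mathrm{tow}_h(\ell^{O(1)})$.

We number Turing machines by their binary codes $\kappa\ge1$ and run them on the empty input. We need the Davis–Putnam–Robinson–Matiyasevich theorem with elementary bounds on the solutions.

**Fact 4 (Bounded Diophantine Representation).** There are a polynomial $P\in\mathbb Z[\kappa,T,a_1,\dots,a_m]$ and a constant $c_0$ with the following properties. The equation $P(\kappa,T,a)=0$ has a solution $a\in\mathbb N^m$ if and only if machine $\kappa$ halts within $T$ steps. In that case, it has a solution with all $a_i\le\mathrm{tow}_{c_0}(\kappa+T)$.

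This is the provability of that theorem in elementary arithmetic [6], combined with Parikh's bounding theorem [17]. See also [1].

## 3 Sign Analysis of Sensitivities

We first describe a class of sequences whose signs Boolean loops can reproduce (Section 3.1). We use it to prove the equivalence with $T_{\exp}$ (Section 3.2) and the unconditional lower bound (Section 3.3).

### 3.1 From Power Sums to Boolean Loops

**Definition 3 (Power Sum).** A *power sum* in $q=(q_1,\dots,q_k)$ is an expression
$$U_n(q)=\sum_{\nu=1}^J\gamma_\nu\,n^{g_\nu}\mu_\nu(q)\,\lambda_\nu(q)^n.$$
Here $\gamma_\nu\in\mathbb Q\setminus\{0\}$, $g_\nu\in\mathbb N$, each $\mu_\nu$ is a monomial, and each $\lambda_\nu\in\mathbb Q[q]$ maps $[0,1]^k$ into $[0,1]$.

Power sums are closed under addition and multiplication, and they include all rational polynomials in $n$ and $q$.

**Lemma 2 (Boolean Realization).** *Given a power sum $U$, one can construct a Boolean loop with parameters $p,q$ and a variable $x$ such that $x_0=0$ and*
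$$\partial_p\mathbb E(x_n)=\frac{2^{-Gn}}{W}\,U_n(q)\qquad(n\ge1),$$
*for an integer $G\ge1$ and a rational $W>0$. The construction takes polynomial time if exponents are written in unary.*

*Proof.* Put $G=1+\max_\nu g_\nu$, $W=\sum_\nu2^{g_\nu}|\gamma_\nu|$ and $w_\nu=2^{g_\nu}|\gamma_\nu|/W$. Initialize the variables $c_i$ and $y_\nu$ to $1$, and the variables $d_i$, $z_\nu$ and $x$ to $0$. The loop body is
$$\begin{aligned}
c_i&=c_i\ \{1/2\}\ 0 &&(1\le i\le G)\\
d_i&=d_i\ \{1/2\}\ c_i &&(1\le i\le G)\\
y_\nu&=y_\nu\ \{\lambda_\nu\}\ 0&&(1\le\nu\le J)\\
z_\nu&=y_\nu\,d_1\cdots d_{g_\nu}\,c_{g_\nu+1}\cdots c_G\ \{p\mu_\nu\}\ 0&&(1\le\nu\le J)\\
x&=\tilde z_1\ \{w_1\}\ \cdots\ \{w_{J-1}\}\ \tilde z_J,
\end{aligned}$$
where $\tilde z_\nu$ stands for $z_\nu$ if $\gamma_\nu>0$ and for $1-z_\nu$ otherwise. This loop is Prob-solvable and Boolean.

By induction, the expected values of $c_i$, $d_i$ and $y_\nu$ after $n$ iterations are $2^{-n}$, $(n/2)2^{-n}$ and $\lambda_\nu^n$. The factors in the assignment of $z_\nu$ are independent. For $n\ge1$, the expected value of $z_\nu$ is therefore $p\mu_\nu\lambda_\nu^n(n/2)^{g_\nu}2^{-Gn}$. Hence
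$$\mathbb E(x_n)=\sum_{\gamma_\nu<0}w_\nu+p\,2^{-Gn}U_n(q)/W.\qquad∎$$

**Example 1.** For $n\ge1$, the sensitivity in Figure 1 is the power sum
$$U_n=\sum_{i=1}^k\bigl(nq_i(1-q_{i-1})^n-2\bigr)^2-1,\qquad q_0:=0.$$
If $U_n<0$, then $nq_i(1-q_{i-1})^n>1$ for every $i$, and hence $nq_i>\exp(nq_{i-1})$. Since $n\ge nq_k$, every bad iteration exceeds the $k$-fold iterate of $\exp$ at $0$. For $k=5$ this number is larger than $10^{10^6}$.

Conversely, define $q_1,\dots,q_k$ successively by $nq_i(1-q_{i-1})^n=2$. By induction on $i$, each $nq_i$ has a finite limit as $n\to\infty$. For all large $n$, these values therefore lie in $[0,1]$ and give $U_n=-1$. By Lemma 2, a Boolean loop of size polynomial in $k$ has the same bad iterations.

### 3.2 Equivalence with the Real Exponential Field

We begin with the upper bound.

**Lemma 3.** *MONOTONICITY and EVENTUAL MONOTONICITY are decidable with an oracle for $T_{\exp}$.*

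*Proof.* Take $B$ and $v$ from Lemma 1, and let $d$ be the dimension of $B$. At each point of $\Omega$ we have $B=CJC^{-1}$ with real matrices $C$ and $J$, where $J$ is in Jordan form. For $n\ge d$, every non-zero entry of $J^n$ has the form $\binom nj\lambda^{n-j}$ with $j<d$ and $\lambda\ne0$.

Fix a parity $\varepsilon\in\{0,1\}$. For real $t\ge d$, define $J_\varepsilon(t)$ by replacing each such entry with
$$\binom tj(\operatorname{sgn}\lambda)^{\varepsilon-j}\exp\bigl((t-j)\log|\lambda|\bigr).$$
Let $X_\varepsilon$ be the set of real $t\ge d$ such that, for some point of $\Omega$ and some such $C$ and $J$, the designated coordinate of $CJ_\varepsilon(t)C^{-1}v$ is negative. There are finitely many Jordan block patterns, so we can compute a formula defining $X_\varepsilon$. An integer $n\ge d$ of parity $\varepsilon$ is bad if and only if $n\in X_\varepsilon$.

By Fact 1, there is an integer $N\ge d$ such that each $X_\varepsilon$ either contains $[N,\infty)$ or is disjoint from it. With the oracle we find such an $N$ by search and learn which cases hold. This decides EVENTUAL MONOTONICITY. Checking the iterations below $N$ then decides MONOTONICITY. ∎

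For the converse we pass through an intermediate problem.

**Definition 4 (Cube Problem).** Let $\mathcal E_m$ be the ring of functions $f(z)=\sum_ja_j(z)e^{-\ell_j(z)}$ on $\mathbb R^m$, where $a_j,\ell_j\in\mathbb Q[z]$ and each $\ell_j$ has degree at most one. The problem CUBE asks, given $m$ and $f\in\mathcal E_m$, whether $f\ge0$ on $[0,1]^m$.

The ring $\mathcal E_m$ is closed under partial derivatives and rational affine substitutions. An oracle for CUBE thus decides non-negativity on every box with rational corners.

The next lemma follows the method of [9], which certifies a zero by Newton approximation. At the point where that method needs Schanuel's conjecture, we use one non-strict inequality.

**Lemma 4.** *$T_{\exp}$ is decidable with an oracle for CUBE.*

*Proof.* Let $g$ belong to the ring of Fact 3. A *certificate* for $g$ consists of $F\in\mathcal E_m^{\,m}$, a point $c\in\mathbb Q^m$ and positive rationals $\rho,K$. On the box $I=c+[-\rho,\rho]^m$, and with $\Theta(z)=z-F(z)$, they must satisfy:

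1. $|\partial_j\Theta_i|\le 1/(2m)$ on $I$ for all $i,j$;
2. $\|F(c)\|\le\rho/2$;
3. $g^2\le K\sum_iF_i^2$ on $I$.

Finitely many oracle calls check these conditions. We claim that $g$ has a zero if and only if it has a certificate.

Suppose a certificate is given. By condition 1, $\Theta$ is $\frac12$-Lipschitz on $I$. By condition 2, it maps $I$ into $I$. Its fixed point $\xi$ satisfies $F(\xi)=0$, and condition 3 gives $g(\xi)=0$.

Now suppose $g$ has a zero, and take $f=(f_1,\dots,f_m)$ and $\xi$ from Fact 3. Put $F=Af$, where $A$ is a rational matrix close to the inverse of the Jacobian of $f$ at $\xi$. For a sufficiently good approximation and a small rational $\rho$, the bounds in condition 1 hold on $\xi+[-2\rho,2\rho]^m$. Choose a rational $c$ so close to $\xi$ that $\|c-\xi\|\le\rho$ and condition 2 holds. Then $\xi\in I$ and condition 1 holds on $I$. For $z\in I$,
$$\|z-\xi\|\le\|F(z)\|+\|\Theta(z)-\Theta(\xi)\|\le\|F(z)\|+\tfrac12\|z-\xi\|.$$
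Thus $\|z-\xi\|\le2\|F(z)\|$. Since $g$ is Lipschitz on $I$ and vanishes at $\xi$, condition 3 holds for some $K$. This proves the claim.

With the oracle, we can therefore enumerate the true existential sentences. By Fact 2, we can enumerate all of $T_{\exp}$. Since $T_{\exp}$ is complete, waiting for a sentence or its negation decides it. ∎

**Lemma 5.** *From $f\in\mathcal E_m$ one can compute a Boolean instance with the following property. If $f\ge0$ on $[0,1]^m$, no iteration is bad. Otherwise, every sufficiently late iteration is bad.*

*Proof.* Write $f=\sum_ja_je^{-\ell_j}$. After multiplying $f$ by $e^{-K}$ for a large integer $K$, we may assume that $0\le\ell_j\le L$ on the cube for an integer $L\ge1$. Compute a rational $A$ with $\sum_j|a_j|\le A$ on the cube. With parameters $q\in[0,1]^m$ and $s\in[0,1]$, define the power sums
$$f_n=\sum_ja_j(q)\Bigl(1-\frac{s\,\ell_j(q)}L\Bigr)^n,\qquad U_n=nf_n+Ans+n^2(ns-L)^2+\frac{A^2}4.$$

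For $y\in[0,1]$ we have $e^y(1-y)\ge1-y^2$. Bernoulli's inequality then gives
$$0\le e^{-ny}-(1-y)^n\le ny^2e^{-ny}\le y.$$
Moreover, $|e^{-nsb}-e^{-Lb}|\le|ns-L|$ for $b\in[0,1]$. Taking $b=\ell_j/L$ and $y=sb$, we obtain
$$|f_n-f(q)|\le As+A|ns-L|.\tag{1}$$

Since $An|ns-L|\le n^2(ns-L)^2+A^2/4$, inequality (1) implies $U_n\ge nf(q)$. Hence $U_n$ is never negative if $f\ge0$ on the cube.

If instead $f(q)<0$ at some point, take $n\ge L$ and $s=L/n$. Then (1) gives $U_n\le nf(q)+2AL+A^2/4$, which is negative for all large $n$. Lemma 2 turns $U$ into the required instance. ∎

**Theorem 1 (Equivalence).** *For Prob-solvable loops with an unrestricted number of parameters, MONOTONICITY and EVENTUAL MONOTONICITY are both Turing-equivalent to $T_{\exp}$. The same holds for their restrictions to Boolean instances. In particular, these problems are decidable if Schanuel's conjecture holds.*

*Proof.* Each of the problems reduces to $T_{\exp}$ by Lemma 3. Conversely, $T_{\exp}$ reduces to CUBE by Lemma 4, and CUBE reduces to each of the problems by Lemma 5. ∎

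### 3.3 An Unconditional Lower Bound

Theorem 1 leaves room for an efficient algorithm whose correctness depends on Schanuel's conjecture. We now exclude this possibility.

**Definition 5 (Exponential Circuit).** An *exponential circuit* is a sequence of gates with real values $v_1,\dots,v_r$. Each gate is a rational constant or has one of the forms
$$v_j+v_k,\qquad v_jv_k,\qquad 1/v_j,\qquad \exp(v_j),\qquad \log v_j,$$
where the arguments are earlier gates. Reciprocals and logarithms are applied only to values that are at least $1$. The *output* is $N=\exp(v_r)$. The circuit is *dominated* if
$$N^{1/(2r+6)}\ge2\max\{10r,|v_1|,\dots,|v_r|\}.$$

Circuits have no rounding operation. The next lemma shows that one rounding, applied to the output, detects halting. It uses the technique of counting solutions by binary digit sums [10,11].

**Lemma 6 (One Rounding Suffices).** *Given $\kappa,h\ge1$, one can construct, in time polynomial in $h$ and the length of $\kappa$, a dominated circuit with $O(h)$ gates whose output $N$ satisfies:*

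- *$\mathrm{dist}(N,\mathbb Z)\le1/8$ if machine $\kappa$ halts within $\mathrm{tow}_h(\kappa)$ steps;*
- *$\mathrm{dist}(N,\mathbb Z)\ge3/8$ otherwise.*

*Proof.* Take $P$, $m$ and $c_0$ from Fact 4. Put $T=\mathrm{tow}_h(\kappa)$ and $t=\mathrm{tow}_{h+c_1}(\kappa)$, where $c_1\ge c_0+2$ is a sufficiently large absolute constant. Then $t>\mathrm{tow}_{c_0}(\kappa+T)$. Let $Z$ be the number of zeros of $Q(a)=P(\kappa,T,a)^2$ in $\{0,\dots,t-1\}^m$. The machine halts within $T$ steps if and only if $Z\ge1$. On this box $Q$ is bounded by a fixed polynomial in $t$, so $0\le Q\le2^t$.

*Step 1: Counting zeros by digits.* For an integer $0\le y\le2^t$, put
$$\beta(y)=(2^t-1)(2^t+1-y).$$
Then $1\le\beta(y)<2^{2t}$. The number $\beta(0)=2^{2t}-1$ has binary digit sum $2t$. For $y\ge1$ we have $\beta(y)=(2^t-y)2^t+(y-1)$. Its two $t$-bit halves are complementary, so its digit sum is $t$.

Define
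$$H=\sum_{a\in\{0,\dots,t-1\}^m}2^{\,2t(a_1+a_2t+\dots+a_mt^{m-1})}\,\beta(Q(a)).$$
The summands occupy disjoint blocks of bits, so $H$ has digit sum $t^{m+1}+tZ$. By Legendre's formula, this digit sum is the exponent of $2$ in $\binom{2H}H$. With $w=t^{m+1}+1$, we obtain
$$2^{-w}\binom{2H}H\in\begin{cases}\mathbb Z&\text{if }Z\ge1,\\ \frac12+\mathbb Z&\text{if }Z=0.\end{cases}\tag{2}$$

*Step 2: Isolating the binomial coefficient.* Put $c=2H+6$ and $X=2^c=64\cdot4^H$, and define
$$N=\frac{2^{-w}X^H}{\sqrt{1-4/X}}=2^{-w}\sum_{j\ge0}\binom{2j}jX^{H-j}.$$
Since $H$ is at least its digit sum, we have $c\ge w$. The terms with $j<H$ therefore contribute an integer. The terms with $j>H$ contribute a positive amount of at most
$$\sum_{j>H}4^jX^{H-j}=\frac{1/16}{1-4/X}\le\frac18.$$
Together with (2), this proves both statements about $\mathrm{dist}(N,\mathbb Z)$.

*Step 3: The circuit.* Put $b_i=2^{2t^i}$ for $1\le i\le m+1$, so that $b_i^t=b_{i+1}$. The power of two in the definition of $H$ equals $\prod_{i\le m}b_i^{a_i}$. After expanding $Q$, the sum $H$ splits into products of sums of the form
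$$\sum_{a=0}^{t-1}a^jb^a=\Bigl(b\frac{d}{db}\Bigr)^j\,\frac{b^t-1}{b-1}.$$
The right-hand side is an integer polynomial in $t,b,b^t$, depending only on $j$, divided by $(b-1)^{j+1}$. Consequently, $H$ is a fixed integer polynomial in $\kappa,T,t,2^t,b_1,\dots,b_{m+1}$, divided by a fixed power of $\prod_{i\le m}(b_i-1)$.

Using $2^y=\exp(y\log2)$, a circuit computes $T$ and $t$ from the constant $\kappa$ with $O(h)$ gates. A constant number of further gates computes $H$, $w$, $c$, $X$ and finally
$$v_r=\log N=(cH-w)\log2+\tfrac12\log\frac X{X-4}.$$
All reciprocals and logarithms have arguments at least $1$.

*Step 4: Domination.* The gates up to the computation of $H$ are bounded in absolute value by a fixed power of $b_{m+1}$. The highest block of $H$ is non-zero, so $H\ge b_{m+1}2^{-2t}\ge b_{m+1}^{1/2}\ge t$. For large $c_1$, these gates are thus at most $X$ in absolute value, and so are the remaining gates.

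Since $r=O(h+c_1)$ and $H\ge\mathrm{tow}_{h+c_1}(1)$, a large $c_1$ also ensures $X\ge10r$ and $H-1\ge2(2r+6)$. Finally $N\ge X^{H-1}$, so $N^{1/(2r+6)}\ge X^2\ge2X$. ∎

A loop can perform this rounding by comparing $N$ with its own iteration count. This requires computing $N$ with a small *absolute* error at an iteration $n\approx N$. The approximation of Lemma 5 has error of order $1/n$ and is too coarse. We use instead
$$e^z\approx\Bigl(\frac{2+z/n}{2-z/n}\Bigr)^n,$$
whose relative error has order $|z|^3/n^2$.

**Lemma 7 (Rounding by the Loop Counter).** *From a dominated circuit with $r$ gates and output $N$, one can compute a power sum $U$ in $r+1$ parameters such that:*

1. *if $\mathrm{dist}(N,\mathbb Z)\le1/8$, then $U_n$ is negative somewhere on the unit cube for some $n\ge1$;*
2. *if $U_n$ is negative somewhere on the unit cube, then $|n-N|<3/8$.*

*The computation takes elementary time, and polynomial time for fixed $r$.*

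The parameters guess the gate values, and a sum of squares checks each gate up to a small tolerance. The full proof is in Appendix A.

**Theorem 2 (Tower-Hardness).** *MONOTONICITY is Tower-hard, already for Boolean instances, when the number of parameters is unrestricted. Moreover, there is a constant $C$ such that, for every $h\ge1$, its restriction to Boolean instances with at most $Ch$ parameters is $h$-EXPTIME-hard under polynomial-time reductions.*

*Proof.* Apply Lemmas 6, 7 and 2 to a pair $(\kappa,h)$. The result is a Boolean instance with $O(h)$ parameters. It has no bad iteration if and only if machine $\kappa$ does not halt within $\mathrm{tow}_h(\kappa)$ steps. The construction takes elementary time, and polynomial time for fixed $h$.

Given a language and an input word, let $\kappa$ be a machine that runs a decider on that word, halts if the decider rejects, and runs forever otherwise. For a language in Tower, a sufficient $h$ is an elementary function of the input length. For a language in $h$-EXPTIME, keep $h$ fixed and pad the code $\kappa$ polynomially so that $\mathrm{tow}_h(\kappa)$ exceeds the running time. In both cases, the word belongs to the language if and only if the instance has no bad iteration. ∎

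A natural way to look for bad iterations is to unroll the loop. Call a function on instances a *horizon* if every instance with a bad iteration has one that is at most the value of this function.

**Corollary 1 (Unrolling Depth).** *A computable horizon exists if and only if $T_{\exp}$ is decidable. No horizon is bounded by an elementary function of the instance size. Both statements also hold for Boolean instances.*

*Proof.* A computable horizon decides MONOTONICITY by finitely many applications of Tarski's theorem, so it decides $T_{\exp}$ by Theorem 1. Conversely, if $T_{\exp}$ is decidable, we decide MONOTONICITY and, on a negative answer, search for the first bad iteration. The second statement follows from Example 1. ∎

## 4 Related Work

*Sensitivity & Monotonicity.* The closest work is [13], which builds on the moment recurrences of [4,14]. It computes closed forms but does not study the decidability of their signs. The tool of [7] analyzes sensitivities for statically bounded loops, and Corollary 1 limits the use of such unrolling for unbounded ones. Spel, Junges and Katoen [19] study monotonicity of unbounded reachability probabilities in parametric Markov chains. These probabilities are rational functions of the parameters, so real algebra decides their monotonicity. Our Boolean loops are also finite parametric Markov chains, and the hardness comes from quantifying over the iteration.

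*Hardness for Loops and Recurrences.* For polynomial loops, computing strongest invariants is Skolem-hard [15] and positivity is undecidable [12]. Both constructions use non-linear self-dependencies, which Prob-solvable loops exclude. Baier et al. [3] show that point-to-point reachability in parametric linear systems is decidable with one parameter and Skolem-hard with more. De les Coves et al. [5] prove undecidability of a positivity problem for recurrences over multivariate polynomial rings. Neither result restricts the eigenvalues to be real. Our lower bounds need only eigenvalues that are polynomials in the parameters with values in $[0,1]$.

*Real Exponentiation and Arithmetic Terms.* O-minimality is an established tool for linear loops [2], and Lemma 3 uses it in the usual way. Lemma 4 rests on [9,20]. Isac et al. [8] relate the verification of neural networks with smooth activations to Tarski's problem. There, transcendental functions are part of the input, whereas our instances contain only rational polynomials. Counting Diophantine solutions through geometric sums, digit sums and central binomial coefficients is a known technique, for which see [10,11] and, for its use in arithmetic terms, [16]. Such terms use nested integer operations. Lemma 6 arranges the technique so that only one rounding remains, because a loop offers only one integer unknown.

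## 5 Conclusion

For Prob-solvable loops with arbitrarily many parameters, closed forms of sensitivities are computable, but deciding their signs is Turing-equivalent to deciding the real exponential field. Independently of that open problem, the task is Tower-hard. A complete extension of [13] to sign questions would thus solve Tarski's problem and could not run in elementary time, even on Boolean loops.

Both results use an unbounded number of parameters. We do not know whether a fixed number suffices for the equivalence with $T_{\exp}$, or whether the one-parameter case is decidable unconditionally. We also prove no complexity upper bound matching Theorem 2.

## References

1. Adleman, L., Manders, K.: Diophantine complexity. FOCS (1976)
2. Almagor, S., Chistikov, D., Ouaknine, J., Worrell, J.: O-minimal invariants for linear loops. ICALP (2018)
3. Baier, C., et al.: The orbit problem for parametric linear dynamical systems. CONCUR (2021)
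4. Bartocci, E., Kovács, L., Stankovič, M.: Automatic generation of moment-based invariants for Prob-solvable loops. ATVA (2019)
5. De les Coves, G., Graf, J., Klingler, A., Netzer, T.: Positive moments forever: undecidable and decidable cases. arXiv:2404.15053 (2024)
6. Gaifman, H., Dimitracopoulos, C.: Fragments of Peano's arithmetic and the MRDP theorem. In: Logic and Algorithmic, Monogr. Enseign. Math. 30 (1982)
7. Huang, Z., Wang, Z., Misailovic, S.: PSense: automatic sensitivity analysis for probabilistic programs. ATVA (2018)
8. Isac, O., Zohar, Y., Barrett, C., Katz, G.: DNN verification, reachability, and the exponential function problem. CONCUR (2023)
9. Macintyre, A., Wilkie, A.J.: On the decidability of the real exponential field. In: Kreiseliana, A K Peters (1996)
10. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
11. Mazzanti, S.: Plain bases for classes of primitive recursive functions. Math. Log. Q. 48 (2002)
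12. Moosbrugger, M.: Positivity is undecidable for polynomial maps. arXiv:2612.22225 (2026)
13. Moosbrugger, M., Müllner, J., Kovács, L.: Automated sensitivity analysis for probabilistic loops. arXiv:2305.15259 (2023)
14. Moosbrugger, M., Stankovič, M., Bartocci, E., Kovács, L.: This is the moment for probabilistic loops. OOPSLA (2022)
15. Müllner, J., Moosbrugger, M., Kovács, L.: Strong invariants are hard. POPL (2024)
16. Prunescu, M., Sauras-Altuzarra, L.: On the representation of number-theoretic functions by arithmetic terms. Preprint (2024)
17. Parikh, R.: Existence and feasibility in arithmetic. J. Symb. Log. 36 (1971)
18. Schmitz, S.: Complexity hierarchies beyond elementary. ACM Trans. Comput. Theory 8 (2016)
19. Spel, J., Junges, S., Katoen, J.-P.: Are parametric Markov chains monotonic? ATVA (2019)
20. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996)

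## A Appendix: Proof of Lemma 7

*The power sum.* The parameters are $s,q_1,\dots,q_r$. Put $d=2r+6$. For $s\in(0,1]$ define
$$R=\frac{10r}s,\qquad\delta=R^{-d},\qquad\eta=\delta^2R^4,\qquad u_i=R(2q_i-1),\qquad E(z)=\Bigl(\frac{2+\delta z}{2-\delta z}\Bigr)^n.$$
Thus $R\ge10$, and each $u_i$ ranges over $[-R,R]$. Gate $i$ receives a residual $\rho_i$ as follows.

| Gate $v_i$ | Residual $\rho_i$ |
|---|---|
| constant $a$ | $u_i-a$ |
| $v_j+v_k$ | $u_i-u_j-u_k$ |
| $v_jv_k$ | $u_i-u_ju_k$ |
| $1/v_j$ | $u_iu_j-1$ |
| $\exp(v_j)$ | $u_i/E(u_j)-1$ |
| $\log v_j$ | $u_j/E(u_i)-1$ |

Let
$$V_n=\eta^{-2}\sum_{i=1}^r\rho_i^2+\delta^{-4}(n\delta-1)^2+16\bigl(n-E(u_r)\bigr)^2-1.$$

The expression $\delta u_i=(s/(10r))^{d-1}(2q_i-1)$ is a polynomial in the parameters with values in $[-1,1]$. Hence $\lambda_i^\pm=(2\pm\delta u_i)/4$ are polynomials with values in $[1/4,3/4]$, and $E(u_i)=(\lambda_i^+/\lambda_i^-)^n$.

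The expression $V_n$ is a rational polynomial in $n$, the $q_i$, $s^{\pm1}$ and the $E(u_i)^{\pm1}$, in which each $E(u_i)$ has exponent between $-2$ and $2$. Multiply it by $\prod_i(\lambda_i^+\lambda_i^-)^{2n}$ and by a sufficiently large power of $s$. The result is a power sum $U_n$ that vanishes for $s=0$ and has the sign of $V_n$ for $s>0$. Expanding it takes elementary time. For fixed $r$, only the bit length of the constants varies, and the time is polynomial.

*Accuracy of $E$.* For $|y|\le1$, the power series of the logarithm gives
$$\Bigl|\log\frac{2+y}{2-y}-y\Bigr|\le\frac{|y|^3}9.$$
If $|n\delta-1|\le\delta^2$ and $|z|\le R$, it follows that
$$|\log E(z)-z|\le|n\delta-1|\,R+\frac{n\delta^3R^3}9\le\delta^2R^3=\frac\eta R.\tag{3}$$
Below we also use $|\log(1+y)|\le2|y|$ and $|e^y-1|\le2|y|$ for $|y|\le1/2$.

*Proof of statement 1.* Let $n$ be an integer with $|n-N|\le1/8$, and put $R=n^{1/d}$. Since the circuit is dominated and $n\ge N/2$, we have $R\ge10r$ and $R\ge|v_i|$ for all $i$. We can therefore choose parameters in the unit cube that produce this $R$ and give $u_i=v_i$ for all $i$. Then $n\delta=1$.

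The residuals of the algebraic gates vanish. By (3), the other residuals have absolute value at most $2\eta/R$. The first summand of $V_n$ is thus at most $4r/R^2\le1/25$, and the second is zero. Again by (3),
$$|E(v_r)-N|\le\frac{2N\eta}R\le4\delta R^3\le\frac1{100}.$$
The third summand is at most $16(1/8+1/100)^2<1/3$. Hence $V_n<0$.

*Proof of statement 2.* Suppose $U_n<0$. Then $s>0$ and $V_n<0$, so
$$|\rho_i|<\eta\ \text{ for all }i,\qquad|n\delta-1|<\delta^2,\qquad|n-E(u_r)|<1/4.$$
In particular, (3) applies. Put $\Delta_i=\eta R^{2i}$, so that
$$\eta=\Delta_0\le\dots\le\Delta_r=\delta R^{-2}\le\delta/100.$$
We prove $|u_i-v_i|\le\Delta_i$ by induction on $i$. Write $\Delta=\Delta_{i-1}$, which bounds $\eta$ and the errors of all earlier gates.

- For a constant or a sum, the error is at most $3\Delta$.
- For a product, $|u_j|\le R$ and $|v_k|\le R+1$. The error is at most $\eta+(2R+1)\Delta\le(2R+2)\Delta$.
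- For a reciprocal, $v_j\ge1$ and hence $u_j\ge1/2$. The error is at most $|u_i-1/u_j|+|1/u_j-1/v_j|\le2\eta+2\Delta\le4\Delta$.
- For a logarithm, again $u_j\ge1/2$. The residual bound and (3) give $|u_i-\log u_j|\le3\eta$. Since $|\log u_j-\log v_j|\le2\Delta$, the error is at most $5\Delta$.
- For an exponential, the residual bound and (3) give $u_i>0$ and $|\log u_i-u_j|\le3\eta$. Hence $v_i=u_ie^\theta$ with $|\theta|\le4\Delta$. Since $u_i\le R$, the error is at most $8R\Delta$.

As $R\ge10$, each of these bounds is at most $R^2\Delta=\Delta_i$. This completes the induction.

By (3), we now have $|\log E(u_r)-\log N|\le\eta+\Delta_r\le\delta/50$. Therefore
$$|N-E(u_r)|\le\frac{\delta\,E(u_r)}{25}\le\frac{\delta\,(n+1/4)}{25}\le\frac2{25}<\frac18.$$
Together with $|n-E(u_r)|<1/4$, this gives $|n-N|<3/8$. ∎
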